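# The Limit of Consistent Approximation for Optimal Search with Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Phelps, Gong, Royset and Kaminer showed that open-loop search for conditionally deterministic targets is consistently approximated by any convergent quadrature in the parameter space. We determine how far this extends, for nonnegative weights, to a searcher that reacts to detections. The task is to detect all of $K\ge2$ targets in $\mathbb R^d$, $d\ge2$, and each detection reports a position with Gaussian noise of level $\sigma$. For fixed $\sigma>0$ every convergent scheme remains consistent, and $O(\sigma^{-d(K-1)})$ random nodes give any fixed accuracy. Our main result is a matching lower bound. We construct a problem with a Dubins vehicle and correlated constant-velocity targets in which every rule with at most $c\,\sigma^{-d(K-1)}$ nodes fails, provided it gives roughly the right weight to one fixed event. The near-optimal policies of such a rule succeed with probability at most a prescribed $\delta>0$, while an open-loop control succeeds with probability at least $0.39$. With exact reports, no convergent scheme with nonnegative weights is consistent for this problem.**

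## I. INTRODUCTION

In this paper we study the discretization of a search problem in which several targets follow trajectories determined by a random parameter. Phelps, Gong, Royset and Kaminer [1] replace the integral over this parameter by a sum over $M$ nodes. They prove that accumulation points of the resulting optimal controls are optimal, for every scheme that converges on continuous functions. Their controls are open-loop. With one target nothing is lost, since the first detection ends the search. With several targets a detection carries information about the others, and it is natural to ask whether the theorem survives when the searcher may use it.

Later work gives consistency results and rates for other open-loop problems and for sampling [2]–[5]. For problems with feedback, Pflug and Pichler [6] observed that independent samples can fail, because an observation identifies the sample, and proposed smoothing as a remedy. In discrete time one can also make groups of scenarios coincide at the observation times, which gives consistent finite approximations [7], [8]. The known degeneracy of importance sampling at small noise [9], and the lower bound for particle-based planning in [10], concern randomly drawn particles. The lower bound in [11] applies to arbitrary nodes, but measures quantization of the driving noise in a fully observed problem.

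We go beyond these results by proving that, when detections occur at random times, the loss of consistency cannot be repaired by the placement of the nodes. Let $K-1$ targets move at constant velocity in $\mathbb R^d$, $d\geq 2$, with any continuous joint density of initial positions and velocities on a cube. We add one stationary target, whose location depends on their velocities, and use the vehicle and sensor models of [1] with suitably chosen parameters. Consider rules with nonnegative weights that give weight at least $0.55$ to a certain event of probability about $0.6$. Among these, the number of nodes needed to approximate the optimal value within $0.1$ has exact order $\sigma^{-d(K-1)}$. Below this order the computed policies almost never succeed. Independent sampling attains this order, so no design of the nodes improves the exponent.

The main tool is Serre's inequality for positive tensor fields [12], which was developed for gas dynamics and is related to the multilinear Kakeya inequality [13]. We use it to show that a rule with too few nodes reveals a component of some target's velocity, although only positions are reported.

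Section II defines the problem, and Section III proves the upper bound. Section IV establishes the degeneracy of the discretized posterior. Section V gives the example and the lower bound.

## II. PROBLEM FORMULATION

The searcher obeys $\dot x=f(x,u)$ and $x(0)=x_0$, with $u(t)\in U$ for $t\in[0,1]$. There are $K\ge2$ targets, and we write $n=K-1$. Target $k$ has position $y_k(t,\alpha)\in\mathbb R^d$, where $\alpha\in A$ has probability density $\phi$. Its detection rate is $r_k(x,y_k,u)\ge0$.

**Assumption 1.** *The set $U$ is compact, $f$ and the $r_k$ are $C^1$, and all searcher trajectories remain in a compact set $X$.*

**Assumption 2.** *The set $A$ is a compact subset of a Euclidean space, $\phi$ is continuous on $A$, and each $y_k$ is continuous on $[0,1]\times A$.*

These are essentially the assumptions of [1]. We let $Y$ be a compact set containing all target positions.

Target $k$ is detected at the first time $T_k$ at which $\int_0^t r_k\,ds$ reaches an exponential threshold of mean one. The searcher then receives the *report* $(k,T_k,\xi_k)$, where

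$$\xi_k=y_k(T_k,\alpha)+\sigma Z_k .$$

Here $\sigma\ge0$ and $Z_k$ is standard Gaussian in $\mathbb R^d$. The thresholds, the $Z_k$ and $\alpha$ are independent.

A *history* $h$ is a time-ordered list of reports from distinct targets. A *policy* $\mu$ is a Borel map $(h,t)\mapsto u_h(t)\in U$ such that $u_{h'}=u_h$ on $[0,t']$ whenever $h'$ is $h$ followed by a report at time $t'$. The searcher applies $u_h$ while its history is $h$, and $x_h$ denotes the trajectory generated by $u_h$. The search *succeeds* if all targets are detected by time $1$. Let $G_\sigma(\mu,\alpha)$ be the probability of failure given $\alpha$.

**Problem $C_\sigma$.** Minimize over all policies

$$J_\sigma(\mu)=\int_A G_\sigma(\mu,\alpha)\phi(\alpha)\,d\alpha .$$

For policies that ignore the reports, this is Problem B of [1] with $F(z)=1-\prod_k(1-e^{-z_k})$.

A *rule* consists of nodes $\alpha_1,\dots,\alpha_M\in A$ and weights $w_i\ge0$ with sum one.

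**Problem $C^M_\sigma$.** Minimize over all policies

$$J^M_\sigma(\mu)=\sum_{i=1}^M w_i\,G_\sigma(\mu,\alpha_i).$$

A *convergent scheme* is a sequence of rules such that $\sum_i w_ig(\alpha_i)\to\int_A g\phi\,d\alpha$ for every continuous $g$.

**Remark 1.** A scheme with nonnegative weights $\omega_i$ that satisfies Assumption 4 of [1] is of this form, with $w_i$ proportional to $\omega_i\phi(\alpha_i)$. Negative weights, which [1] also allows, do not define a posterior distribution and are not treated here.

## III. CONSISTENT APPROXIMATION WITH NOISY REPORTS

In this section we bound

$$e^M_\sigma=\sup_\mu|J^M_\sigma(\mu)-J_\sigma(\mu)|.$$

The two optimal values differ by at most $e^M_\sigma$. A policy that is $\eta$-optimal for Problem $C^M_\sigma$ is $(\eta+2e^M_\sigma)$-optimal for Problem $C_\sigma$.

Let $\sigma>0$, and let $\kappa_\sigma$ be the density of $\sigma Z_1$. Given $\alpha$, the density of the complete list of reports at $h=((k_l,t_l,\xi_l))_{l\le j}$ is $\kappa_h(\alpha)\ell_h(\alpha)$, where

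$$\kappa_h(\alpha)=\prod_{l\le j}\kappa_\sigma\big(\xi_l-y_{k_l}(t_l,\alpha)\big),$$

$$\ell_h(\alpha)=\prod_{l\le j}r^h_{k_l}(t_l,\alpha)\,\exp\Big(-\sum_{k=1}^K\int_0^{\tau_k}r^h_k(t,\alpha)\,dt\Big).$$

Here $r^h_k(t,\alpha)=r_k(x_h(t),y_k(t,\alpha),u_h(t))$. The time $\tau_k$ is that of the report from target $k$, or $1$ if there is none. The search fails exactly when there are at most $n$ reports, so

$$G_\sigma(\mu,\alpha)=\sum_{j=0}^{n}\ \sum_{k_1,\dots,k_j}\ \int_{t_1<\dots<t_j}\int_{\mathbb R^{dj}}\kappa_h(\alpha)\ell_h(\alpha)\,d\xi\,dt.\tag{1}$$

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

1. *For fixed $\sigma>0$, every convergent scheme has $e^M_\sigma\to0$.*
2. *If the nodes are drawn independently from $\phi$ and $w_i=1/M$, then for $0<\sigma\le1$,*

$$\mathbb E^*e^M_\sigma\le C\,(M\sigma^{dn})^{-1/2}.$$

*Here $\mathbb E^*$ is outer expectation, and $C$ does not depend on $M$ or $\sigma$.*

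*Proof:* Let $R\ge1$ bound the $r_k$ and their Lipschitz constants on $X\times Y\times U$.

For part 1, put $\eta=\max_{k,t}|y_k(t,\alpha)-y_k(t,\alpha')|$. Then

$$\ell_h\le R^j,\qquad |\ell_h(\alpha)-\ell_h(\alpha')|\le C\eta,\qquad \int|\kappa_h(\alpha)-\kappa_h(\alpha')|\,d\xi\le j\eta/\sigma.$$

By (1), the functions $G_\sigma(\mu,\cdot)$ are equicontinuous. They are therefore totally bounded in $C(A)$, and the scheme converges uniformly on them.

For part 2, write $Q_Mg=M^{-1}\sum_i g(\alpha_i)-\int g\phi$, and let $\|\cdot\|$ be the norm of $L^2(\phi)$. We use the maximal inequality [14, Thm. 2.14.2]. For a class with envelope $\bar g$ and bracketing numbers $N_{[\,]}$, it states that

$$\mathbb E^*\sup_g|Q_Mg|\le \frac{C\|\bar g\|}{\sqrt M}\int_0^1\sqrt{1+\log N_{[\,]}(\eta\|\bar g\|)}\,d\eta.\tag{2}$$

Fix $h$ and expand the exponential in $\ell_h$. The term of order $q$ is $(-1)^q/q!$ times a sum of $K^q$ integrals over subsets of $[0,1]^q$. Each integrand is a product $g_\theta(\alpha)$ of $p=j+q$ rates with specified labels and times. The policy enters only through their searcher arguments $\theta\in(X\times U)^p$, which do not depend on $\alpha$.

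The class $\{\kappa_hg_\theta\}_\theta$ has envelope $\bar g=(p+1)R^p\kappa_h$, and

$$|\kappa_hg_\theta-\kappa_hg_{\theta'}|\le\bar g\max_l|\theta_l-\theta_l'|.$$

A net in $(X\times U)^p$ thus gives $N_{[\,]}(\eta\|\bar g\|)\le(C/\eta)^{Cp}$. Applying (2) to each term, we see that $\sup_\mu|Q_M(\kappa_h\ell_h)|$ has a jointly measurable majorant with expectation at most

$$\frac{C\|\kappa_h\|}{\sqrt M}\sum_{q\ge0}\frac{K^q(j+q+1)^{3/2}R^{j+q}}{q!}\le\frac{C'\|\kappa_h\|}{\sqrt M}.$$

Finally, let $\omega(\xi)=\prod_{l\le j}(1+|\xi_l|)^{d+1}$. Since $Y$ is bounded and $\sigma\le1$, the Cauchy–Schwarz inequality gives

$$\int\|\kappa_h\|\,d\xi\le\Big(\int\frac{d\xi}{\omega}\Big)^{1/2}\Big(\int_A\phi\int\omega\,\kappa_h^2\,d\xi\,d\alpha\Big)^{1/2}\le C\sigma^{-dj/2}.$$

Summing in (1) over $j\le n$ completes the proof. $\square$

A lower bound on $e^M_\sigma$ would not show that this many nodes are necessary. A rule can misjudge some policies and still give the correct value and solution. We must instead show that the optimization itself exploits every small rule.

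## IV. DEGENERACY OF THE DISCRETIZED POSTERIOR

If the report times were known in advance, we could place many node trajectories, with different velocities, through the same points at those times. The velocities would then stay uncertain however small $\sigma$ is. In this section we show that this cannot be arranged at most times simultaneously.

### A. A Single Report

We use the following special case of Serre's inequality. The divergence of a matrix field is taken row by row.

**Theorem 2.** [12, Thm. 2.3] *There is a constant $c_d$ such that every smooth, compactly supported field $W$ of symmetric positive semidefinite $(d+1)\times(d+1)$ matrices on $\mathbb R^{d+1}$ satisfies*

$$\int(\det W)^{1/d}\le c_d\Big(\int|\operatorname{Div}W|\Big)^{(d+1)/d}.$$

The inequality extends to integrable $W$ whose divergence is a finite measure. Indeed, a smooth cutoff at radius $R$ adds $O(\|W\|_{L^1}/R)$ to the mass of the divergence, and mollification does not increase that mass. Fatou's lemma then applies.

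For $\Theta>0$, let $\Gamma_\Theta$ be the set of Lipschitz curves $\gamma:[0,1]\to\mathbb R^d$ whose velocity has bounded variation and satisfies

$$|\dot\gamma(0)|+|\dot\gamma(1)|+\operatorname{Var}\dot\gamma\le\Theta.$$

The next lemma is Serre's estimate for a gas [12, Thm. 3.1], with accelerations allowed, read as a statement about a posterior covariance.

**Lemma 1.** *Let $\sigma>0$, let $\gamma_1,\dots,\gamma_M\in\Gamma_\Theta$, and let $(p_i)$ be a probability vector. Put $\rho_i(t,\xi)=\kappa_\sigma(\xi-\gamma_i(t))$ and $\rho=\sum_ip_i\rho_i$. Let $\Sigma(t,\xi)$ be the covariance matrix of $\dot\gamma_i(t)$ when $i$ has probability $p_i\rho_i/\rho$. Then*

$$\int_0^1\int_{\mathbb R^d}(\rho\det\Sigma)^{1/d}\rho\,d\xi\,dt\le9c_d\Theta.$$

*Proof:* Dividing the curves and $\sigma$ by $\Theta$ divides the left side by $\Theta$, so we may assume $\Theta=1$. Let $V_i(t)=(1,\dot\gamma_i(t))^T$ on $[0,1]$ and $V_i=0$ elsewhere, and define

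$$W=\sum_ip_i\rho_iV_iV_i^T.$$

This field is integrable and positive semidefinite. Taking the Schur complement of its first entry gives $\det W=\rho^{d+1}\det\Sigma$ for $t\in[0,1]$.

Since $\partial_t\rho_i+\dot\gamma_i\cdot\nabla_\xi\rho_i=0$, we have

$$\operatorname{Div}W=\sum_ip_i\rho_i\,\partial_tV_i.$$

Each $\rho_i(t,\cdot)$ has integral one, and each $V_i$ has variation at most $3$ on $\mathbb R$. Hence $\operatorname{Div}W$ has mass at most $3$. Theorem 2 gives the bound $c_d3^{(d+1)/d}\le9c_d$. $\square$

### B. Several Reports

The bound in Lemma 1 does not depend on $\sigma$, $M$ or the weights. This allows us to apply it again after conditioning on earlier reports.

**Theorem 3.** *Let $\sigma>0$, and let $\gamma_{k,i}\in\Gamma_\Theta$ for $k\le n$ and $i\le M$. Let $I$ be a random index in $\{1,\dots,M\}$, let the $T_k$ be uniform on $[0,1]$, and let the $Z_k$ be standard Gaussian, all independent. Put*

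$$\xi_k=\gamma_{k,I}(T_k)+\sigma Z_k,\qquad\Sigma_k=\operatorname{Cov}\big(\dot\gamma_{k,I}(T_k)\mid\mathcal F_k\big),$$

*where $\mathcal F_k$ is generated by $(T_l,\xi_l)_{l\le k}$. Then, with $C_d=9c_d\sqrt{8\pi}$,*

$$\mathbb E\Big[\Big(\prod_{k=1}^n\det\Sigma_k\Big)^{1/(d+2)}\Big]\le\big(M(C_d\Theta\sigma)^{dn}\big)^{1/(d+2)}.$$

*Proof:* Let $\varrho_k$ be the conditional density of $(T_k,\xi_k)$ given $\mathcal F_{k-1}$, evaluated at $(T_k,\xi_k)$. Lemma 1, with $p_i=\Pr(I=i\mid\mathcal F_{k-1})$, gives

$$\mathbb E\big[(\varrho_k\det\Sigma_k)^{1/d}\mid\mathcal F_{k-1}\big]\le9c_d\Theta.$$

Write $\varrho=\prod_k\varrho_k$ and $\mathcal D=\prod_k\det\Sigma_k$. Successive conditioning yields

$$\mathbb E\big[(\varrho\mathcal D)^{1/d}\big]\le(9c_d\Theta)^n.\tag{3}$$

Now $\varrho$ is the joint density of all the reports at their observed values. With $w_i=\Pr(I=i)$, we keep only the term of the true index to obtain

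$$\varrho=\sum_iw_i\prod_k\kappa_\sigma\big(\xi_k-\gamma_{k,i}(T_k)\big)\ge w_I\,\sigma^{-dn}\prod_k\kappa_1(Z_k).$$

We have $\mathbb E[w_I^{-1/2}]=\sum_i\sqrt{w_i}\le\sqrt M$ and $\mathbb E[\kappa_1(Z_k)^{-1/2}]=(8\pi)^{d/4}$. By independence,

$$\mathbb E\big[\varrho^{-1/2}\big]\le(M\sigma^{dn})^{1/2}(8\pi)^{dn/4}.\tag{4}$$

The theorem follows from (3), (4) and Hölder's inequality, since

$$\mathcal D^{1/(d+2)}=\big((\varrho\mathcal D)^{1/d}\big)^{d/(d+2)}\big(\varrho^{-1/2}\big)^{2/(d+2)}.\qquad\square$$

When $M\sigma^{dn}$ is small, some $\Sigma_k$ is therefore likely to have a small eigenvalue. The target and the direction concerned depend on the rule and on the reports. Our example must reward knowledge of any component of any of the velocities.

## V. APPLICATION TO SEARCH WITH A DUBINS VEHICLE

Fix $d\ge2$, $K\ge2$ and $\delta>0$. Let $Q=[-1,1]^d$, and let $\psi$ be any continuous probability density on $Q^{2n}$. The first $n$ targets move according to

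$$y_k(t)=a_k+tv_k,$$

where $(a,v)=(a_k,v_k)_{k\le n}$ has density $\psi$.

The last target is stationary. Apart from an event of small probability, it lies either at a single site in the west or at one of many sites in the east, selected by $v$. The searcher must choose a direction before it is likely to have any report.

### A. Construction

Put $\epsilon=\min\{\delta/5,1/400\}$. Choose a perfect square $m$ so large that $N=m^{dn}$ and $S=5N\sqrt{3d/m}$ satisfy

$$8^{dn}\|\psi\|_\infty(2S+2)/N\le\epsilon.\tag{5}$$

Next choose $\beta$, and then $L\ge S+2$, so that

$$ne^{-\beta/2}\le\epsilon,\qquad n\beta(S+1)/L\le\epsilon.\tag{6}$$

*The last target.* We identify $\mathbb R^2$ with a coordinate plane of $\mathbb R^d$. The west site is $(-L,0)$. The $N$ east sites are $(L+i,j)$, for integers $0\le i,j<\sqrt N$.

Divide $Q$ into $m^d$ equal cubes. This divides the velocity space $Q^n$ into $N$ cells, which we match bijectively with the east sites. Let $A=Q^{2n}\times[0,1]$, with $\alpha=(a,v,s)$ and $\phi(\alpha)=\psi(a,v)$. Shrink each cell to a smaller concentric closed cube, and define

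$$A_E=\{\alpha:s\le0.6,\ v\text{ lies in a shrunken cell}\},\qquad A_W=\{\alpha:s\ge0.6+\epsilon\}.$$

We shrink the cells so little that $\Pr(A_E)\ge0.6-\epsilon$. Also $\Pr(A_W)=0.4-\epsilon$.

On $A_E$, let $y_K(\alpha)$ be the site matched with the cell of $v$. On $A_W$, let it be the west site. Extend $y_K$ continuously to $A$ by Tietze's theorem.

*The searcher.* The vehicle has speed $V=L+S$ and obeys

$$\dot x_1=V\cos x_3,\qquad\dot x_2=V\sin x_3,\qquad\dot x_3=u,\qquad x(0)=0,$$

with $|u|\le\bar u=32\pi V(N+1)$. Its position is $\hat x=(x_1,x_2)$.

*The sensor.* We use the Poisson scan model of [1], with constants that depend on the target:

$$r_k=\beta_k\,\Phi\big(b_k-D_k|\hat x-y_k|^2\big),$$

where $\Phi$ is the standard normal distribution function.

For $k\le n$, take $\beta_k=2\beta$ and $b_k=0$. Take $D_k>0$ so small that $|r_k-\beta|\le\epsilon/K$ on $X\times Y$.

For the last target, take $\beta_K=32V\log(1/\epsilon)$ and $b_K=D_K/64$. Take $D_K$ so large that $r_K\le\epsilon/K$ at ranges above $1/4$. At ranges up to $1/8$ we have $r_K\ge16V\log(1/\epsilon)$.

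This problem satisfies Assumptions 1–2, and its data do not depend on $\sigma$ or on the rule.

We analyze it through a *reference model*, in which $r_k=\beta$ for $k\le n$ and $r_K$ is set to zero at ranges above $1/4$. In that model $T_1,\dots,T_n$ are independent exponential variables of rate $\beta$. They are independent of $\alpha$ and are unaffected by the policy.

**Lemma 2.** *For every $\sigma\geq0$, $\mu$ and $\alpha$, the success probabilities in the actual and reference models differ by at most $\epsilon$.*

*Proof:* Attach to each target a unit-rate Poisson process on $[0,1]\times[0,\infty)$. Declare a detection at the first point lying under the graph of its rate. Run both models with the same Poisson processes and the same noise. The runs agree until a point falls between two corresponding graphs, and this occurs at total rate at most $\epsilon$. $\square$

### B. Bounds on the Probability of Success

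Let $\tau=(S+1)/V$. Call a policy *eastbound* if its trajectory for the empty history has $x_1(\tau)\ge0$, and *westbound* otherwise.

**Lemma 3.** *In the reference model, an eastbound policy succeeds with probability at most $\epsilon$ for each $\alpha\in A_W$. The same holds for a westbound policy and each $\alpha\in A_E$.*

*Proof:* By time $\tau$ the vehicle has travelled $S+1\le L-1$, so it cannot have detected target $K$. By (6), with probability at least $1-\epsilon$ it has no other report either. In that case it is at distance at least $L$ from every site on the opposite side, and it has only $L-1$ left to travel. $\square$

**Lemma 4.** *In the reference model, let $\alpha$ have density $\phi$. For every $\sigma\ge0$ and every policy,*

$$\Pr(\alpha\in A_E\text{ and the search succeeds})\le\epsilon.$$

*Proof:* A trajectory must travel $L-1/4$ to come within $1/4$ of an east site, and at least $1/2$ more for each further site. It therefore comes within $1/4$ of at most $2S+2$ east sites.

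Success requires $T_1,\dots,T_n\le1$. Condition on these times and on $Z_1,\dots,Z_n$, and put $\zeta_k=a_k+T_kv_k\in[-2,2]^d$. The map $(a,v)\mapsto(\zeta,v)$ preserves volume, so $(\zeta,v)$ has density at most $\|\psi\|_\infty$.

The history $h$ formed by the reports of the first $n$ targets is now a function of $\zeta$. The vehicle follows $x_h$ until it detects target $K$. For each $\zeta$, success on $A_E$ thus confines $v$ to at most $2S+2$ cells, each of volume $2^{dn}/N$. Integrating over $\zeta\in[-2,2]^{dn}$ gives the left side of (5). $\square$

### C. A Policy That Exploits the Rule

We first describe the routes to be used. Any $q\ge1$ east sites can be visited from $(L,0)$ by a polygon of length at most $5\sqrt{qN}$. To see this, cut the square of sites into $\lceil\sqrt q\rceil$ horizontal strips. Traverse their lower edges in alternating directions, making a vertical detour to each chosen site. The length is at most

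$$\big(\lceil\sqrt q\rceil+1+2\sqrt q\big)\sqrt N\le5\sqrt{qN}.$$

Joining consecutive sites directly only shortens the route.

Hence any set of at most $3dN/m$ east sites lies on a polygon of length at most $V$, whose first leg runs from the origin to $(L,0)$. This polygon has at most $N+1$ legs, each of length at least one, and each chosen site ends a leg.

The vehicle follows the polygon by turning at rate $\bar u$ at the nominal starting time of each leg. Each turn ends within its leg and adds at most $2\pi V/\bar u$ to the position error. The total error is therefore at most $1/16$. The vehicle spends time at least $1/(16V)$ within $1/8$ of each chosen site, so it misses a target there with probability at most $\epsilon$.

We call this control the *tour* of the set. Every tour has $u=0$ until time $L/V>1/2$. The same construction, applied to the segment from the origin to the west site, gives an open-loop control that misses a target there with probability at most $\epsilon$.

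**Lemma 5.** *There is a constant $c>0$ with the following property. Let $\sigma\ge0$ and $M\sigma^{dn}\le c$, and let $\alpha$ have any distribution on at most $M$ points of $A_E$. Then some policy succeeds with probability at least $1-3\epsilon$ in the reference model.*

*Proof:* Put $\eta=\epsilon/(2\beta^n)$ and $\lambda=\eta/m^2$, and let

$$c=\eta^{d+2}\Big(\frac{\lambda}{2\sqrt d\,C_d}\Big)^{dn}.$$

Suppose first that $\sigma>0$. We will compute a short list of sites from the reports. For this purpose, temporarily let $T_1,\dots,T_n$ be uniform on $[0,1]$.

Apply Theorem 3 with $\Theta=2\sqrt d$, so that $\Sigma_k=\operatorname{Cov}(v_k\mid\mathcal F_k)$. Let $k^*$ be the first $k$ for which $\Sigma_k$ has an eigenvalue at most $\lambda$. If there is no such $k$, then $\prod_k\det\Sigma_k>\lambda^{dn}$. By Markov's inequality and the choice of $c$, this has probability at most $\eta$.

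On the event $\{k^*=k\}\in\mathcal F_k$, choose a corresponding unit eigenvector $e$ measurably, and define the slab

$$H=\big\{z\in\mathbb R^d:\ |e\cdot(z-\mathbb E[v_k\mid\mathcal F_k])|\le1/m\big\}.$$

On this event, Chebyshev's inequality gives $\Pr(v_k\notin H\mid\mathcal F_k)\le m^2\lambda=\eta$. The events $\{k^*=k\}$ are disjoint. Hence, with probability at least $1-2\eta$, the index $k^*$ exists and $v_{k^*}\in H$.

Some coordinate of $e$ has modulus at least $d^{-1/2}$. Consider a column of cubes of $Q$ parallel to that coordinate axis. Two points of $H$ in the column differ in that coordinate by at most

$$\sqrt d\,\big(2+2\sqrt{d-1}\big)/m\le4d/m.$$

Thus $H$ meets at most $2d+2\le3d$ of the $m$ cubes in each column.

List the sites of all cells whose factor with index $k^*$ meets $H$. Let the list be empty if $k^*$ does not exist. The list is a function of the reports and has at most $3dN/m$ entries. It omits $y_K$ with probability at most $2\eta$.

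Now restore the exponential times, keeping the same function of the reports. The policy applies $u=0$ until time $L/V$. If the first $n$ targets were all reported by time $1/2$, it then completes the tour of the list. Otherwise it keeps $u=0$. It can fail in three ways.

- Some $T_k$ with $k\le n$ exceeds $1/2$. By (6), this has probability at most $\epsilon$.
- All these times are at most $1/2$, but the list omits $y_K$. Their joint density is at most $\beta^n$, so this has probability at most $2\eta\beta^n=\epsilon$.
- The tour includes $y_K$ but misses the target. This has probability at most $\epsilon$.

This proves the lemma for $\sigma>0$.

If $\sigma=0$, choose $\sigma'>0$ with $M(\sigma')^{dn}\le c$. Add artificial Gaussian noise of level $\sigma'$ to the reports and use the policy above. Some fixed value of the artificial noise does at least as well as the average, and it defines the required policy. $\square$

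### D. The Lower Bound

**Theorem 4.** *Let $d\ge2$, $K\ge2$, $\delta>0$ and $\psi$ be as above. For the problem of Section V-A there is $c>0$ such that the following holds. If $\sigma\ge0$ and a rule satisfies*

$$M\sigma^{d(K-1)}\le c,\qquad\sum_{\alpha_i\in A_E}w_i\ge0.55,\tag{7}$$

*then:*

1. *$\inf J^M_\sigma\le\inf J_\sigma-0.1$.*
2. *Every policy that is $0.05$-optimal for Problem $C^M_\sigma$ is eastbound, and every eastbound policy has $J_\sigma\ge1-\delta$.*

*On the other hand, there is an open-loop control with $J_\sigma\le0.61$.*

*Proof:* Take $c$ from Lemma 5. Write $P=1-J_\sigma$ and $P^M=1-J^M_\sigma$. Each estimate below includes an error $\epsilon$ from Lemma 2.

By Lemma 4,

$$\sup P\le\Pr(A\setminus A_E)+2\epsilon\le0.4+3\epsilon.$$

By Lemma 5, applied to the rule conditioned on $A_E$,

$$\sup P^M\ge0.55(1-3\epsilon)-\epsilon\ge0.55-3\epsilon.$$

Since $\epsilon\le1/400$, part 1 follows.

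By Lemma 3 and (7), a westbound policy has

$$P^M\le0.45+2\epsilon<\sup P^M-0.05.$$

Thus every $0.05$-optimal policy is eastbound.

For an eastbound policy, $A_W$ and $A_E$ each contribute at most $\epsilon$ to the success probability in the reference model, by Lemmas 3 and 4. The rest of $A$ has probability at most $2\epsilon$. Hence $P\le5\epsilon\le\delta$, which proves part 2.

Finally, by (6), the open-loop control to the west site has

$$P\ge(0.4-\epsilon)(1-2\epsilon)-\epsilon\ge0.39.\qquad\square$$

The second condition in (7) asks only that one fixed event not be substantially underweighted. Some condition of this kind is needed, since a single node in $A_W$ would produce a good plan by accident.

**Corollary 1.** *Consider the problem of Theorem 4.*

1. *Let $\sigma=0$, take any convergent scheme, and let $\mu_M$ be $0.05$-optimal for Problem $C^M_0$. Then $J_0(\mu_M)\ge1-\delta$ for all large $M$. Every pointwise limit $\mu$ of a subsequence also has $J_0(\mu)\ge1-\delta$, and so is not optimal if $\delta<0.39$.*
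2. *For $0<\sigma\le1$, let $M^*(\sigma)$ be the least size of a rule that gives $A_E$ weight at least $0.55$ and has $|\inf J^M_\sigma-\inf J_\sigma|<0.1$. Then, for a constant $C$ independent of $\sigma$,*

$$c\,\sigma^{-d(K-1)}\le M^*(\sigma)\le C\,\sigma^{-d(K-1)}.$$

*Proof:* The boundary of $A_E$ has measure zero. The weight of $A_E$ under a convergent scheme therefore tends to $\Pr(A_E)>0.59$, and (7) holds for large $M$. Pointwise convergence of the controls for the empty history implies convergence of $x_1(\tau)$. A limit of eastbound policies is thus eastbound, which proves part 1.

The lower bound in part 2 follows from Theorem 4. For the upper bound, draw $M=\lceil C'\sigma^{-dn}\rceil$ independent nodes with $C'$ large. By Theorem 1 and Markov's inequality, the error in the value is below $0.1$ with probability at least $3/4$. By Chebyshev's inequality, $A_E$ has weight at least $0.55$ with probability at least $3/4$. Some draw has both properties. $\square$

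**Remark 2.** Placing the measurements on a fine time grid does not avoid the bound. Suppose each report measures the position at the last multiple of $\Delta>0$ before the detection. Lemmas 2 and 3 are unchanged, and Lemma 4 holds with the rounded times in the definition of $\zeta$.

In Lemma 5, add artificial noise to raise the level to $\sigma'=\sigma+n\sqrt d\,\Delta/\epsilon$. Given $\alpha$ and the times, rounding changes the law of the first $n$ targets' reports by at most $n\sqrt d\,\Delta/\sigma'\le\epsilon$ in total variation. The success probability is then at least $1-4\epsilon$, which suffices in the proof of Theorem 4. That theorem therefore holds in this model whenever $M(\sigma+\Delta)^{d(K-1)}$ is sufficiently small and $A_E$ has weight at least $0.55$.

## VI. CONCLUSION

For rules with nonnegative weights, the consistency theorem of [1] extends to search with feedback at every fixed positive noise level. It does not extend to exact position reports, whichever convergent scheme is chosen. For the detection of all of $K\ge2$ targets in dimension $d\ge2$, the worst-case transition occurs when $M$ is of order $\sigma^{-d(K-1)}$, and independent sampling attains this order. Below it, our example shows that optimizing over feedback policies can give a far worse search than the original open-loop formulation.
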